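# CC-PG: Policy Gradient Exploration That Pays Only for the Comparator's Own Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods with exploration bonuses tolerate model misspecification, because the error of their critic matters only in the states that a good comparator policy visits. In those states, however, the guarantees of PC-PG and its successors need the critic to be accurate for every action, and they multiply its error by the square root of the number of actions. One badly modeled action that the comparator never takes can make them vacuous. We introduce *Calibrated Critic Policy Gradient* (CC-PG), whose approximation error is only the critic's average underestimation on the comparator's own state-action pairs, with an optimal coefficient. CC-PG works in a reproducing kernel Hilbert space (RKHS), and with $d$-dimensional features its sample complexity scales as $d^2/\epsilon^2$. A variant learns, with polynomially many samples, to compete with any policy that stays in an unknown linear part of an otherwise arbitrary MDP, provided the features of the two parts are orthogonal.

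## 1 Introduction

A main reason to optimize policies directly is robustness to wrong modeling assumptions. Agarwal, Henaff, Kakade and Sun (2020) showed that this robustness is compatible with exploration. For any comparator $\pi^\star$, their algorithm PC-PG uses polynomially many samples to find $\widehat\pi$ with

$$V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon-\frac{\sqrt{2A\,\epsilon_{\rm bias}}}{1-\gamma}.\tag{1}$$

Here $A$ is the number of actions. The *transfer error* $\epsilon_{\rm bias}$ is the mean squared error of a best linear fit, evaluated at the comparator's states and at **uniformly random actions**. Later work reduced the sample complexity and kept this approximation term.

The uniform actions have a clear origin. In a state that $\pi^\star$ visits, the learner may prefer an action that its critic overrates, and the analysis must bound the resulting loss. This limits the robustness considerably. Features are often designed with sensible behavior in mind, and they may describe a reckless action very poorly.

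We show that the critic need not be accurate on those actions. It suffices that its errors average out under the learner's current policy, which the learner can enforce by itself.

| Algorithm | Samples, up to logarithms | Approximation term | Where the error is measured |
|---|---|---|---|
| PC-PG | $W^8d^3H^{15}/\epsilon^{11}$ | $O(H\sqrt{A\epsilon_{\rm bias}})$ | comparator's states, all actions |
| COPOE (Zanette et al., 2021) | $d^3H^{13}/\epsilon^{3}$ | $O(H\sqrt{A\epsilon_{\rm bias}})$ | comparator's states, all actions |
| Li and Yang (2023), finite horizon | $\mathrm{poly}(d,H)/\epsilon^2$ | $\mathrm{poly}(d,H)\times$ model error | under every policy |
| CC-PG (this paper) | $(H+W)^3d^2H^6/\epsilon^2$ | $H\epsilon_{\rm own}$ | comparator's state-action pairs |

*Table 1: Exploration with misspecified $d$-dimensional features. Here $H=1/(1-\gamma)$, and $W$ bounds the norm of the critic. In the linear MDP normalization used for COPOE, our bound is $d^2H^9/\epsilon^2$.*

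### 1.1 Our Contributions

**Transfer error on the comparator's own actions.** We improve both the approximation term and the sample complexity of (1).

> **Informal theorem (agnostic guarantee).** With $\widetilde O\big((H+W)^3d^2H^6\ln(A/\delta)/\epsilon^2\big)$ samples, CC-PG finds $\widehat\pi$ with $V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon-H\epsilon_{\rm own}$, with probability $1-\delta$. Here $\epsilon_{\rm own}$ is the mean underestimation of a best on-policy fit under the state-action distribution of $\pi^\star$.

For any given regression problem, $\epsilon_{\rm own}\le\sqrt{A\epsilon_{\rm bias}}$, and $\epsilon_{\rm own}$ can be zero while $\epsilon_{\rm bias}$ is a constant. As in (1), the error refers to the regression problems that the algorithm itself generates. We therefore also prove a version whose assumption mentions no algorithm, at a slower polynomial rate (Theorem 4). The coefficient $H$ is optimal, including its constant (Proposition 5).

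**State aggregation.** Let $\epsilon_{\rm mis}(s,a)$ be the model error of the cluster containing $(s,a)$. The approximation term of PC-PG is $2H^3\,\mathbb E_{s\sim\pi^\star}\max_a\epsilon_{\rm mis}(s,a)$. Ours is $H^2\,\mathbb E_{(s,a)\sim\pi^\star}\epsilon_{\rm mis}(s,a)$ (Theorem 2).

**Partially well-specified models.** Suppose the MDP is linear on an unknown set of state-action pairs whose features are orthogonal to all other features. Then polynomially many samples suffice to compete with any policy that stays in this set, even if every state also offers actions outside it (Corollary 6).

### 1.2 Related Work

We first discuss guarantees under misspecification, and then the origins of our tools.

Transfer error is due to Agarwal et al. (2021). The results closest to ours are PC-PG, its nonlinear extension (Feng et al., 2021), and COPOE (Zanette et al., 2021). To our knowledge, COPOE has the best published rate for exploration under this assumption. Its authors ask whether critics based on Bellman backups can be as robust as Monte Carlo critics, and ours is such a critic. Some analyses fit the advantage function and evaluate its error under the comparator (Agarwal et al., 2021; in one-sided form, Naskar et al., 2026). That error still involves the learner's actions through the centering of the advantage, and those results assume a well-conditioned sampling distribution.

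Li and Yang (2023) obtain $1/\epsilon^2$ rates when the average model error is small under every policy. Liu et al. (2024) allow each policy an error that is a small multiple of its suboptimality. Dong et al. (2019) treat state aggregation with a worst-case error in $Q^\star$. All three restrict the model away from the comparator. For exactly linear MDPs (Jin et al., 2020), policy optimization already attains $1/\epsilon^2$ (Sherman et al., 2024; Cassel and Rosenberg, 2024). We claim no improvement over methods specialized to that case.

The contraction of on-policy projected backups goes back to Tsitsiklis and Van Roy (1997). Van Roy (2006) and Russo (2020) showed that on-policy weighting improves state aggregation bounds, and this idea underlies our calibration step. Identity (2) is the value decomposition of Cai et al. (2020) and Shani et al. (2020). Exploring with a bootstrapped critic and bonuses built from the current policy's data is due to Liu et al. (2023), in well-specified models. Paying for estimator variance with a bonus follows Luo et al. (2021). Our randomized batch size is multilevel Monte Carlo (Blanchet and Glynn, 2015; Asi et al., 2021), which Suttle et al. (2023) used in actor-critic methods.

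## 2 Setting

An MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, transitions $P$, rewards $r\in[0,1]$, a discount $\gamma\in[1/2,1)$ and a start state $s_0$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$.

For a stationary policy $\pi$, let $V^\pi$ be its value at $s_0$, let $Q^\pi_b$ be its action-value function for the reward $r+b$, and let $d^\pi$ be its normalized discounted state-action distribution from $s_0$. We fix an arbitrary comparator $\pi^\star$ and write $d^\star=d^{\pi^\star}$. The distribution $d^\star_{\rm unif}$ has the same states as $d^\star$ but uniform actions.

An *episode* runs $\pi$ from $s_0$ and stops after each transition with probability $1-\gamma$. Its last transition $(x,r,s')$ has $x\sim d^\pi$. Sample complexity counts all transitions. The output may be a mixture, which draws one policy at the start and then follows it.

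The learner has features $\phi:\mathcal X\to\mathcal H$ in a separable Hilbert space, with $\|\phi\|\le1$, and a radius $W>0$. A *best fit* of a function $y$ under a distribution $\rho$ is a minimizer over $\|\theta\|\le W$ of

$$L(\theta;\rho,y)=\mathbb E_\rho(\theta\cdot\phi-y)^2 .$$

In (1), $\epsilon_{\rm bias}$ bounds $L(\theta;d^\star_{\rm unif},y)$ for the best fits of the targets $y=Q^\pi_b-b$ that PC-PG encounters.

Let $\psi=(1,\phi)$ and $\Sigma^\pi=\mathbb E_{d^\pi}\psi\psi^\top$. We assume a known nondecreasing sequence $D_n\ge1$ with $D_n=o(n)$ and

$$\operatorname{tr}\big(\Sigma^\pi(\Sigma^\pi+I/n)^{-1}\big)\le D_n\quad\text{for all }\pi .$$

In dimension $d$ we take $D_n=d+1$. In an RKHS, the trace is at most $1+\mathcal I_n(1)$, where $\mathcal I_n(1)=\max_{\pi_1,\dots,\pi_n}\ln\det(I+\sum_i\mathbb E_{d^{\pi_i}}\phi\phi^\top)$ is the information gain used by PC-PG. This follows from eigenvalue interlacing and $z/(1+z)\le\ln(1+z)$.

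**Notation.** For $g:\mathcal X\to\mathbb R$, write $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$ and $\mathcal T^\pi g(x)=r(x)+\gamma\,\mathbb E_{s'\sim P(\cdot|x)}g(s',\pi)$. The norms of $L_2(\rho)$ and $L_2(d^\pi)$ are $\|\cdot\|_\rho$ and $\|\cdot\|_\pi$. We set $z_+=\max\{z,0\}$ and $R=2H+2W$.

## 3 The Calibrated Critic Policy Gradient (CC-PG) Algorithm

The design starts from an identity that holds for every policy $\pi$ and every bounded $g$:

$$\frac{V^{\pi^\star}-V^\pi}{H}=\mathbb E_{d^\star}\big[g(s,a)-g(s,\pi)\big]+\mathbb E_{d^\star}\big[\mathcal T^\pi g-g\big]+\mathbb E_{d^\pi}\big[g-\mathcal T^\pi g\big].\tag{2}$$

Natural policy gradient (NPG) updates control the first term whether or not $g$ is accurate. The second term involves only the comparator's pairs, and only underestimation hurts there.

The third term involves the learner's actions, about which we assume nothing. It is, however, a signed mean under $d^\pi$. A least squares fit with an intercept has mean residual zero under its training distribution, however poor the fit is. We call such a critic *calibrated*. A fit on a cover of past policies would be calibrated for the wrong distribution, so CC-PG uses only the current policy's data.

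**Reward bonus construction.** Draw $\ell$ independent batches of $m$ pairs from $d^\pi$. Let $\widehat\Sigma_i$ be the average of $\psi\psi^\top$ over batch $i$, and set

$$u(x)=\min\Big\{1,\ \frac1m\max_{i\le\ell}\psi(x)^\top(\widehat\Sigma_i+I/N)^{-1}\psi(x)\Big\},\qquad b(s,a)=R\,u(s,a)+u(s,\pi).\tag{3}$$

A bonus $b\ge 0$ turns a fit $q$ into the optimistic function

$$G_bq=\min\big\{2H,\ \max\{q,-2W\}+b\big\}.$$

**Critic fitting.** Let $\mathcal W=\{(c,\theta):|c|\le2R,\ \|\theta\|\le W\}$. The routine $\mathrm{Fit}(\pi,b,n)$ starts from $\hat q=0$ and repeats the following step $K$ times. It draws $n$ fresh episodes of $\pi$, with last transitions $(x_i,r_i,s_i')$, and replaces $\hat q$ by $\hat w\cdot\psi$, where

$$\hat w=\arg\min_{w\in\mathcal W}\ \sum_{i=1}^n\Big(w\cdot\psi(x_i)-r_i-\gamma\,(G_b\hat q)(s_i',\pi)\Big)^2+\|w\|^2 .$$

**Policy optimization.** A random batch size gives the small bias of a batch of size $2^J$ at an expected cost proportional to $J$. The bonus pays for the added variance.

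> **Algorithm 1 (CC-PG).** Let $\pi^1$ be uniform. For $t=1,\dots,T$:
>
> 1. Draw a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$. With the remaining probability, set $\hat g^t=0$ and go to step 5.
> 2. If $2^j\ge m$, build the bonus $b$ for $\pi^t$ by (3).
> 3. For $i\in\{j-1,j\}$, let $b_i=b$ if $2^i\ge m$ and $b_i=0$ otherwise. Compute $g_i=G_{b_i}\mathrm{Fit}(\pi^t,b_i,2^i)$, except that $g_0=0$.
> 4. Set $\hat g^t=2^j(g_j-g_{j-1})$.
> 5. Update $\pi^{t+1}(a|s)\propto\pi^t(a|s)\exp\big(\mathrm{clip}_{[-1/2,1/2]}(\eta\,\hat g^t(s,a))\big)$.
>
> Return the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^T$.

The computation consists of matrix inversions and convex least squares problems, which can be written with kernel evaluations. Its cost is polynomial in $A$ and the number of samples.

**Intuition for the tabular setting.** With one-hot features, $u(x)$ is roughly the inverse of the number of times $x$ occurs in a batch, capped at one. A pair that the current policy rarely reaches looks maximally valuable. If the policy abandons a region, its bonus returns, so no cover has to be maintained.

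## 4 Theory and Examples

We begin with two consequences of the main theorem and then state the theorem itself. Throughout, $\epsilon,\delta\in(0,1)$. In each upper bound, the value guarantee and the sample bound hold together with probability at least $1-\delta$.

### 4.1 The Well-Specified Case: Linear MDPs

Call the MDP *linear on* $\mathcal G\subseteq\mathcal X$, with constants $\omega$ and $\xi$, if two conditions hold:

- $r=\theta_r\cdot\phi$ on $\mathcal G$ for some $\|\theta_r\|\le\omega$.
- For every $V:\mathcal S\to[-1,1]$, there is $\|\theta_V\|\le\xi$ with $\mathbb E_{s'\sim P(\cdot|x)}V(s')=\theta_V\cdot\phi(x)$ for $x\in\mathcal G$.

**Theorem 1 (Linear MDPs).** *If the MDP is linear on $\mathcal X$, then CC-PG with $W=\omega+2\xi H$ returns $\widehat\pi$ with $V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon$, within the sample bound of Theorem 3.*

### 4.2 Misspecified State Aggregation

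Partition $\mathcal X$ into a finite set $\mathcal Z$ of clusters, and let $\phi$ be the one-hot encoding of the cluster. Let $\epsilon_{\rm mis}(x)$ be the supremum of $\max\{\|P(\cdot|x')-P(\cdot|x'')\|_1,\ |r(x')-r(x'')|\}$ over $x',x''$ in the cluster of $x$.

**Theorem 2 (State aggregation).** *With $W=2H\sqrt{|\mathcal Z|}$, CC-PG uses $\widetilde O(H^9|\mathcal Z|^{7/2}\ln(A/\delta)/\epsilon^2)$ samples and returns $\widehat\pi$ with*

$$V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon-H^2\,\mathbb E_{(s,a)\sim d^\star}\,\epsilon_{\rm mis}(s,a).$$

For example, suppose an optimal policy uses only exact clusters, and all other pairs are grouped arbitrarily. Then CC-PG is $\epsilon$-optimal, although it is not told which clusters are exact. The bound for PC-PG contains $\max_a\epsilon_{\rm mis}(s,a)$ and is vacuous once every state has a badly aggregated action.

### 4.3 Agnostic Guarantees with Own-Action Transfer Error

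We now drop all modeling assumptions. Let $\mathcal F=\{c+\theta\cdot\phi:c\in\mathbb R,\ \|\theta\|\le W\}$, and let $\Pi^\pi$ be the projection onto $\mathcal F$ in $L_2(d^\pi)$. With unlimited data and iterations, $\mathrm{Fit}$ returns the unique solution of

$$q^{\pi,b}=\Pi^\pi y^{\pi,b},\qquad y^{\pi,b}=\mathcal T^\pi G_b\,q^{\pi,b}.\tag{4}$$

**Definition (Own-action transfer error).** Put

$$\epsilon_{\rm own}(\pi,b)=\mathbb E_{d^\star}\big(y^{\pi,b}-q^{\pi,b}\big)_+ .$$

For a run of CC-PG, let $\bar\epsilon_{\rm own}=\frac1T\sum_t\mathbb E_b\,\epsilon_{\rm own}(\pi^t,b)$, where $b$ is drawn by (3) for the policy $\pi^t$.

Every $\pi^t$ gives all actions positive probability, so $d^\star$ is absolutely continuous with respect to $d^{\pi^t}$. The error therefore does not depend on which representative of the projection is chosen.

**Theorem 3 (Agnostic guarantee of CC-PG).** *For every MDP and every comparator $\pi^\star$, CC-PG with the parameters (8) returns $\widehat\pi$ with*

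$$V^{\widehat\pi}\ \ge\ V^{\pi^\star}-\epsilon-\frac{\bar\epsilon_{\rm own}}{1-\gamma}$$

*and uses at most*

$$\widetilde O\!\left(\frac{H^6(H+W)^3\,D_ND_M\,\ln(A/\delta)}{\epsilon^2}\right)$$

*samples. Here $N=\widetilde O(H^4R^3D_N/\epsilon^2)$ and $M\le2ND_M$ are defined in (8), and $\widetilde O$ hides powers of $\ln M$. The parameters depend on neither $\pi^\star$ nor the transfer error.*

**Remark (Comparison with the transfer error of PC-PG).** The fit in (4) is a best fit of the form that PC-PG considers, because the intercept can be absorbed into the bonus. Write $q^{\pi,b}=c+\theta\cdot\phi$, $g=G_bq^{\pi,b}$ and $y=y^{\pi,b}$, and define $\tilde b=g-y-c(1-\gamma)/\gamma$. The Bellman equation gives $Q^\pi_{\tilde b}=g-c/\gamma$, and hence $Q^\pi_{\tilde b}-\tilde b=y-c$. The vector $\theta$ is a best fit of this target under $d^\pi$, and

$$\epsilon_{\rm own}(\pi,b)\le\sqrt{L\big(\theta;d^\star,Q^\pi_{\tilde b}-\tilde b\big)}\le\sqrt{A\cdot L\big(\theta;d^\star_{\rm unif},Q^\pi_{\tilde b}-\tilde b\big)} .$$

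The two algorithms do generate different distributions and bonuses. In particular, $\tilde b$ is signed and of size $O(R)$. The inequality therefore compares the two error measures on the same fit, and does not compare two runs.

**Remark (Regret).** Every episode of iteration $t$ executes $\pi^t$, and the number of such episodes is independent of the past. So the expectation bound of Lemma A.1 also controls performance during learning. In dimension $d$, a run with $n$ expected episodes has expected regret $\widetilde O\big(\sqrt{H^5R^3d^2\,n\ln(A/\delta)}\big)+nH\,\mathbb E\bar\epsilon_{\rm own}$ against $\pi^\star$.

To compare guarantees without reference to a run, one can require transfer for all regression problems. This is how Agarwal et al. (2020) argue in their examples.

**Assumption 1 (Uniform own-action transfer).** For every distribution $\rho$ on $\mathcal X$, every policy $\pi$ and every $b:\mathcal X\to[0,2H]$, some best fit $\theta_\star$ of $y=Q^\pi_b-b$ under $\rho$ satisfies $\mathbb E_{d^\star}(y-\theta_\star\cdot\phi)_+\le\zeta$.

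If the transfer bound of PC-PG holds for these problems, then Assumption 1 holds with $\zeta=\sqrt{A\epsilon_{\rm bias}}$.

**Theorem 4 (Run-independent guarantee).** *Under Assumption 1, the variant of CC-PG in Appendix E returns $\widehat\pi$ with*

$$V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon-\frac{\zeta}{1-\gamma}$$

*and uses $\mathrm{poly}(H,W,D_N,1/\epsilon)\ln(A/\delta)$ samples, with $N$ as specified there.*

No method whose sample size is independent of the number of states can have a smaller universal constant in the last term.

**Proposition 5 (Lower bound).** *Fix $\zeta\in(0,\gamma]$, an integer $S$, and a learner that observes at most $n$ transitions. There is an MDP with $S+1$ states and $\phi\equiv1$ in which the learner's expected suboptimality is at least $(1-1/A-n/S)H\zeta$. For the optimal comparator in this MDP, $\epsilon_{\rm own}(\pi,b)\le\zeta$ for all $\pi$ and $b$, and Assumption 1 holds for $W\ge3H^2$.*

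### 4.4 Robustness with Partially Well-Specified Models

**Corollary 6.** *Let $\phi\in\mathbb R^d$. Suppose the MDP is linear on a set $\mathcal G$, and $\phi(x)\perp\phi(x')$ whenever $x\in\mathcal G$ and $x'\notin\mathcal G$. Without knowing $\mathcal G$, one can use $\mathrm{poly}(H,d,\omega,\xi,1/\epsilon)\ln(A/\delta)$ samples to find $\widehat\pi$ with $V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon$, for any comparator with $d^\star(\mathcal G)=1$.*

Rewards and transitions outside $\mathcal G$ are arbitrary. The binary tree example of Agarwal et al. (2020) is a special case, in which $\mathcal G$ contains every action at each of the comparator's two states. Here $\mathcal G$ may contain infinitely many states and only one action at each.

## 5 Discussion

An exploring policy gradient method needs its critic to transfer only to the state-action pairs that the comparator uses. Calibration on the learner's own data handles all other actions.

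Two questions remain. We obtain the $1/\epsilon^2$ rate in Theorem 3, but only a higher-degree polynomial under Assumption 1, and we do not know whether this gap is necessary. We also do not claim that the powers of $H$, $W$ and the dimension are optimal.

## A NPG Analysis

For policies $\pi,\pi'$ and bounded $g$, the definition of $d^{\pi'}$ gives

$$\gamma\,\mathbb E_{x\sim d^{\pi'},\,s'\sim P(\cdot|x)}\,g(s',\pi)=\mathbb E_{d^{\pi'}}g(s,\pi)-(1-\gamma)g(s_0,\pi).\tag{5}$$

Since $\mathbb E_{d^{\pi'}}r=V^{\pi'}/H$, it follows that

$$\mathbb E_{d^{\pi'}}[\mathcal T^\pi g(s,a)-g(s,\pi)]=\big(V^{\pi'}-g(s_0,\pi)\big)/H.$$

Subtracting the case $\pi'=\pi$ from the case $\pi'=\pi^\star$ proves (2). Jensen's inequality and (5), applied to $(g-g')^2$ with $\pi'=\pi$, give

$$\|\mathcal T^\pi g-\mathcal T^\pi g'\|_\pi\le\sqrt\gamma\,\|g-g'\|_\pi .\tag{6}$$

Let $\mathbb E_t$ denote expectation conditional on everything before iteration $t$.

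**Lemma A.1 (Actor).** *Run step 5 of Algorithm 1 with any bounded random functions $\hat g^t$. Writing $\hat g=\hat g^t$, define*

$$Z_t=\mathbb E_t\,\mathbb E_{d^\star}\Big[\hat g(s,a)-\hat g(s,\pi^t)-3\eta\big(\hat g^2(s,a)+\hat g^2(s,\pi^t)\big)\Big],$$

*where $\hat g^2(s,\pi^t)$ is the $\pi^t$-average of $\hat g^2$. Then $\mathbb E\exp(\eta\sum_tZ_t)\le A$. Hence $\mathbb E\sum_tZ_t\le\ln(A)/\eta$, and $\sum_tZ_t\le\ln(2A/\delta)/\eta$ with probability at least $1-\delta/2$.*

*Proof.* Let $h=\mathrm{clip}_{[-1/2,1/2]}(\eta\hat g)$. Then $|h|\le\eta|\hat g|$ and $|h-\eta\hat g|\le\eta^2\hat g^2/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

$$\begin{aligned}\frac{\pi^t(a|s)}{\pi^{t+1}(a|s)}&=\sum_{a'}\pi^t(a'|s)\,e^{h(s,a')-h(s,a)}\\&\le1-\eta\big[\hat g(s,a)-\hat g(s,\pi^t)\big]+\tfrac52\eta^2\big[\hat g^2(s,a)+\hat g^2(s,\pi^t)\big].\end{aligned}$$

Put $Y_t=\mathbb E_{d^\star}\ln(\pi^t/\pi^{t+1})$. By Jensen's inequality, $\mathbb E_te^{Y_t}\le1-\eta Z_t\le e^{-\eta Z_t}$. Since $Z_t$ is determined before iteration $t$, we get $\mathbb E\exp\sum_t(Y_t+\eta Z_t)\le1$. The sum $\sum_tY_t$ telescopes and is at least $-\ln A$, which gives the first claim. Jensen's and Markov's inequalities give the other two. ∎

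## B The Bonus and the Population Critic

Fix $\pi$, write $\Sigma=\Sigma^\pi$, and define

$$k(x)=\psi(x)^\top(\Sigma+I/N)^{-1}\psi(x),\qquad\bar u(x)=\min\{1,\ k(x)/(2m)\}.$$

By Cauchy–Schwarz, every vector $w$ satisfies

$$(w\cdot\psi(x))^2\le k(x)\big(\|w\cdot\psi\|_\pi^2+\|w\|^2/N\big).\tag{7}$$

**Lemma B.1 (Bonus).** *The function $u$ in (3) satisfies:*

*(a) $\mathbb E\,\mathbb E_{d^\pi}u\le2\ell D_N/m$.*

*(b) For each $x$, $\Pr(u(x)<\bar u(x))\le2^{-\ell}$. In particular, $\bar u(x)\le2\,\mathbb Eu(x)$.*

*Proof.* (a) Take one batch $\psi_1,\dots,\psi_m$ and a fresh sample $\psi_{m+1}$. Put

$$z=\psi_{m+1}^\top\Big(\sum_{i\le m}\psi_i\psi_i^\top+\tfrac mNI\Big)^{-1}\psi_{m+1},\qquad C=\sum_{i\le m+1}\psi_i\psi_i^\top .$$

By the Sherman–Morrison formula, $\min\{1,z\}\le2z/(1+z)=2\psi_{m+1}^\top(C+\frac mNI)^{-1}\psi_{m+1}$. Exchangeability and concavity of $C\mapsto\operatorname{tr}(C(C+\frac mNI)^{-1})$ bound the expectation of this by

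$$2\operatorname{tr}\Big(\Sigma\big((m+1)\Sigma+\tfrac mNI\big)^{-1}\Big)\le\frac{2D_N}m .$$

Summing over the $\ell$ batches proves (a).

(b) Let $w=(\Sigma+I/N)^{-1}\psi(x)$. By Cauchy–Schwarz,

$$k(x)^2=(w\cdot\psi(x))^2\le\psi(x)^\top(\widehat\Sigma_i+I/N)^{-1}\psi(x)\cdot w^\top(\widehat\Sigma_i+I/N)w .$$

The last factor has mean $k(x)>0$, so it is at most $2k(x)$ with probability at least $1/2$. In that event the first factor is at least $k(x)/2$, and $u(x)\ge\bar u(x)$. The $\ell$ batches are independent, which proves (b). ∎

We will use three immediate properties of $G_b$. It takes values in $[-2W,2H]$. It satisfies $|G_bq-G_{b'}q'|\le|q-q'|+|b-b'|$. It equals $2H$ wherever $b\ge R$.

**Lemma B.2 (Calibration).** *For bounded $b\ge0$, equation (4) has a unique solution in $L_2(d^\pi)$. Let $q\in\mathcal F$ represent it, and put $g=G_bq$ and $y=\mathcal T^\pi g$. Then:*

*(a) $-2W\le y\le2H-1$ and $-2W\le q\le R$. In particular, $g=\min\{2H,q+b\}$.*

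*(b) $\mathbb E_{d^\pi}[g-y]\le\mathbb E_{d^\pi}b$.*

*(c) $\|q^{\pi,b}-q^{\pi,0}\|_\pi\le2H\|b\|_\pi$.*

*Proof.* The class $\mathcal F$ is convex. It is closed in $L_2(d^\pi)$ because it is the sum of a weakly compact set and a line. So $\Pi^\pi$ is nonexpansive, and by (6) the map $\Pi^\pi\mathcal T^\pi G_b$ is a $\sqrt\gamma$-contraction. This gives existence and uniqueness. Since $\mathcal F$ is closed under adding constants, $\mathbb E_{d^\pi}q=\mathbb E_{d^\pi}y$.

(a) The range of $y$ follows from the range of $g$ and from $1+2\gamma H=2H-1$. Any two values of $q$ differ by at most $2W$, so $q\le\mathbb E_{d^\pi}y+2W\le R$.

Suppose $q(x)<-2W$ for some $x$. Then $q<0$ everywhere, and hence $g\ge q$. Using $r\ge0$ and (5),

$$\mathbb E_{d^\pi}q=\mathbb E_{d^\pi}\mathcal T^\pi g\ge\mathbb E_{d^\pi}q-(1-\gamma)q(s_0,\pi)>\mathbb E_{d^\pi}q,$$

which is a contradiction.

(b) By (a), $g\le q+b$, and $q$ has the same mean as $y$.

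(c) The distance $z$ between the two fixed points satisfies $z\le\sqrt\gamma\,(z+\|b\|_\pi)$, and $1/(1-\sqrt\gamma)\le2H$. ∎

## C Analysis of CC-PG for the Agnostic Setting (Theorem 3)

Choose the parameters in the following order:

$$\begin{aligned}&\alpha=\frac{\epsilon}{9H},\qquad\ell=\lceil2\log_2(R/\alpha)\rceil,\\&N=\text{the least integer with }N\ge2^{14}\ell^2H^2R^3D_N/\alpha^2,\\&M=2^J=\text{the least power of two with }M\ge ND_M,\\&m=\Big\lfloor\frac{\alpha N}{2^{12}\ell H^2R^2}\Big\rfloor,\quad K=\lceil H\ln M\rceil,\quad\eta=\frac1{432J\alpha M},\quad T=\Big\lceil\frac{\ln(2A/\delta)}{\eta\alpha}\Big\rceil.\end{aligned}\tag{8}$$

Both $N$ and $M$ exist because $D_n=o(n)$. Minimality gives the bounds on them stated in Theorem 3. Put $\Gamma=M/N$, so that $D_n\le\Gamma$ for all $n\le M$. These choices imply

$$m\ge\frac{3R\ell D_N}{\alpha},\qquad2^{12}\ell H^2R^2\Gamma m\le\alpha M,\qquad R^22^{-\ell}\le\alpha^2,\qquad R^2\le\alpha^2M .\tag{9}$$

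We also use $R\ge4$.

**Lemma C.1 (Accuracy of the critic).** *For a fixed bounded $b\ge0$ and $n\le M$,*

$$\mathbb E\|\mathrm{Fit}(\pi,b,n)-q^{\pi,b}\|_\pi^2\le200H^2R^2\Gamma/n .$$

*Proof.* All labels lie in $[-2W,2H]$. The projection of a target onto $\mathcal F$ has the same mean as the target. Its intercept therefore has absolute value at most $R+W\le2R$, and its parameter lies in $\mathcal W$. By Lemma G.1, each step of $\mathrm{Fit}$ computes $\Pi^\pi\mathcal T^\pi G_b\hat q$ with mean squared error at most $37R^2\Gamma/n$.

The initial error is at most $R$ by Lemma B.2(a), and $\gamma^{K/2}\le M^{-1/2}$. By contraction and Minkowski's inequality, the final root mean squared error is at most

$$RM^{-1/2}+2H\sqrt{37R^2\Gamma/n}\le14HR\sqrt{\Gamma/n}.\qquad∎$$

Now fix an iteration $t$ and write $\pi=\pi^t$. For the analysis, imagine that $b$ and all of $g_1,\dots,g_J$ are generated, independently of the level that is drawn. This does not change the distribution of $\hat g^t$. Let $q,g,y$ be as in Lemma B.2 for this random $b$, and define

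$$v(s,a)=\mathbb E_t\big[u(s,a)+u(s,\pi)\big],\qquad e_j(x)=\mathbb E_t\big(g_j(x)-g(x)\big)^2 .$$

The next lemma bounds the error at every pair, including pairs that $\pi$ almost never visits.

**Lemma C.2 (Pointwise error).** *For all $0\le j\le J$ and all $x$, we have $2^je_j(x)\le\alpha M\,(v(x)+\alpha)$.*

*Proof.* For $j=0$, we have $e_0\le R^2\le\alpha^2M$. Let $j\ge1$ and $n=2^j$, and let $\hat q$ be the output of $\mathrm{Fit}$ at level $j$.

If $n\ge m$, Lemma C.1 applies conditionally on $b$. If $n<m$, then $\hat q$ estimates $q^{\pi,0}$ instead of $q$. In that case Lemmas B.2(c) and B.1(a) give

$$\mathbb E_t\|q^{\pi,0}-q\|_\pi^2\le4H^2(R+1)^2\,\frac{2\ell D_N}m\le\frac{16\ell H^2R^2\Gamma}n .$$

So in both cases $\mathbb E_t\|\hat q-q\|_\pi^2\le432\ell H^2R^2\Gamma/n$. Two parameters in $\mathcal W$ have squared distance at most $20R^2$, and $1/N\le\Gamma/n$. Hence (7) gives

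$$n\,\mathbb E_t(\hat q(x)-q(x))^2\le500\,\ell H^2R^2\Gamma\,k(x).$$

*Case $k(x)\le2m$.* By Lemma B.1(b), $k(x)=2m\bar u(x)\le4m\,v(x)$. We also have $|g_j-g|\le|\hat q-q|+b\,\mathbf 1\{n<m\}$ and $\mathbb E_tb^2\le(R+1)R\,v\le2R^2v$. Therefore

$$n\,e_j(x)\le\big(4000\,\ell H^2R^2\Gamma m+4R^2m\big)\,v(x)\le\alpha M\,v(x).$$

*Case $k(x)>2m$.* Now $\bar u(x)=1$, so $v(x)\ge1/2$. If $n<m$, then $n\,e_j(x)\le mR^2\le\alpha Mv(x)$. If $n\ge m$, then $g_j(x)=g(x)=2H$ whenever $u(x)=1$. By Lemma B.1(b), $n\,e_j(x)\le MR^22^{-\ell}\le\alpha^2M$. ∎

### C.1 Proof of Theorem 3

We apply (2) to the random function $g$, take $\mathbb E_t$, and bound the three terms.

*First term.* Put $z=v+\alpha$. The levels telescope, so $\mathbb E_t\hat g^t=\mathbb E_tg_J$. By Lemma C.2 and the AM–GM inequality, at every pair,

$$|\mathbb E_t\hat g^t-\mathbb E_tg|\le\sqrt{\alpha z}\le z/12+3\alpha .$$

The second moment satisfies

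$$\mathbb E_t(\hat g^t)^2=\sum_{j=1}^J2^j\,\mathbb E_t(g_j-g_{j-1})^2\le6\sum_{j=0}^J2^je_j\le12J\alpha Mz,$$

so $3\eta\,\mathbb E_t(\hat g^t)^2\le z/12$. Moreover, $v(s,\pi)=2\,\mathbb E_tu(s,\pi)\le2v(s,a)$ for every $a$. Thus $z(s,a)+z(s,\pi)\le3v(s,a)+2\alpha$, and

$$\begin{aligned}\mathbb E_t\mathbb E_{d^\star}[g(s,a)-g(s,\pi)]&\le Z_t+\tfrac16\mathbb E_{d^\star}[z(s,a)+z(s,\pi)]+6\alpha\\&\le Z_t+\tfrac12\mathbb E_{d^\star}v+7\alpha .\end{aligned}$$

*Second term.* By Lemma B.2(a), at each pair either $g=q+b$, or $g=2H$ and $y-g\le-1$. Since $0\le u\le1$, both cases give

$$y(s,a)-g(s,a)\le\big(y(s,a)-q(s,a)\big)_+-\tfrac12\big(u(s,a)+u(s,\pi)\big).$$

Therefore $\mathbb E_t\mathbb E_{d^\star}[y-g]\le\mathbb E_b\,\epsilon_{\rm own}(\pi^t,b)-\frac12\mathbb E_{d^\star}v$.

*Third term.* Lemmas B.2(b) and B.1(a), together with (9), give

$$\mathbb E_t\mathbb E_{d^\pi}[g-y]\le(R+1)\,2\ell D_N/m\le\alpha .$$

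When we add the three bounds, the terms in $v$ cancel:

$$(V^{\pi^\star}-V^{\pi^t})/H\le Z_t+\mathbb E_b\,\epsilon_{\rm own}(\pi^t,b)+8\alpha .$$

By Lemma A.1, $\frac1T\sum_tZ_t\le\alpha$ with probability at least $1-\delta/2$. Averaging over $t$ and using $9H\alpha=\epsilon$ proves the value guarantee.

*Samples.* An iteration at level $j$ uses at most $(2K+\ell)2^j$ episodes. The episode counts of the iterations are independent, have mean at most $(2K+\ell)J$, and are at most $(2K+\ell)M$. By a Chernoff bound, with probability at least $1-\delta/4$ their sum is at most

$$(2K+\ell)\big(2JT+M\ln(4/\delta)\big)\le n_0:=3(2K+\ell)JT .$$

By a binomial tail bound, the first $n_0$ episodes contain more than $\lceil2Hn_0\rceil$ transitions with probability at most $e^{-n_0/4}\le\delta/4$. The total is therefore $\widetilde O(H^2M\ln(A/\delta))$. Substituting $M\le2ND_M$ and the bound on $N$ completes the proof. ∎

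## D Analysis for Linear MDPs and State Aggregation (Theorems 1 and 2)

Both proofs use the following observation. Suppose that $\Pi^\pi\mathcal T^\pi g\ge0$ almost everywhere under $d^\pi$, for every $g:\mathcal X\to[0,2H]$. Then the contraction in (4) preserves the closed nonempty set $\{q\in\mathcal F:q\ge0\text{ a.e.}\}$, so its fixed point lies in this set. By (6), $y^{\pi,b}=\mathcal T^\pi g$ almost everywhere for some $g$ with values in $[0,2H]$. When $\pi=\pi^t$, these statements also hold almost everywhere under $d^\star$.

*Proof of Theorem 1.* For $g$ with values in $[0,2H]$, the function $\mathcal T^\pi g$ is nonnegative and linear in $\phi$, with parameter norm at most $\omega+2\xi H=W$. It is therefore its own projection. The observation gives $y^{\pi,b}=q^{\pi,b}$ almost everywhere, so $\bar\epsilon_{\rm own}=0$. Apply Theorem 3. ∎

*Proof of Theorem 2.* For $g$ with values in $[0,2H]$, the conditional mean of $\mathcal T^\pi g$ given the cluster lies in $[0,2H]$. Its parameter norm is at most $W$, so it equals $\Pi^\pi\mathcal T^\pi g$, and the observation applies. For $x,x'$ in one cluster,

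$$\mathcal T^\pi g(x)-\mathcal T^\pi g(x')\le|r(x)-r(x')|+\gamma H\,\|P(\cdot|x)-P(\cdot|x')\|_1\le H\epsilon_{\rm mis}(x),$$

because $|g-H|\le H$ and $1+\gamma H=H$. Averaging over $x'$ gives $\bar\epsilon_{\rm own}\le H\,\mathbb E_{d^\star}\epsilon_{\rm mis}$. Apply Theorem 3 with $D_n=|\mathcal Z|+1$. ∎

## E Analysis under Uniform Transfer (Theorem 4 and Corollary 6)

Assumption 1 provides no intercept and covers only bonuses in $[0,2H]$. We therefore keep the critic in $[0,H]$ and obtain calibration by reweighting the data. In this appendix the parameters are

$$\begin{aligned}&\alpha=\frac\epsilon{13H},\quad\ell=\lceil\log_2(H/\alpha)\rceil,\quad N=\text{the least integer with }N\ge27W^2H\ell D_N/\alpha^2,\\&m=\lceil2H\ell D_N/\alpha\rceil,\quad K=\lceil H/\alpha\rceil,\quad\iota=\alpha/H^4,\quad\tau=\iota\alpha/m,\\&\eta=\alpha/(6H^2),\quad T=\lceil\ln(2A/\delta)/(\eta\alpha)\rceil .\end{aligned}$$

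In particular, $9W^2m/N\le\alpha$. We prove the theorem under a slightly weaker assumption, which the corollary needs.

**Assumption 1′.** For all $\rho,\pi,b,y$ as in Assumption 1, there are a best fit $\theta_\star$ and a vector $\theta_\circ$ with

$$\|\theta_\circ\|\le2W,\qquad\|(\theta_\circ-\theta_\star)\cdot\phi\|_\rho^2\le\tau,\qquad\mathbb E_{d^\star}(y-\theta_\circ\cdot\phi)_+\le\zeta .$$

### E.1 A Reweighted Critic

Let $B=\gamma H^2\ge2$, and note that $B+H=H^2$. Given $\pi$ and $g:\mathcal X\to[0,H]$, we fit the shifted target

$$y=B+\mathcal T^\pi g\in[B,H^2].$$

The assumption covers this target. Indeed, $b=H+g-\mathcal T^\pi g$ has values in $[0,2H]$, and the Bellman equation gives $Q^\pi_b=g+H^2$. Hence $Q^\pi_b-b=y$.

Define

$$\chi(z)=\min\{1,(z-B)_+/\alpha\},\qquad\lambda(z)=\iota+\frac{\chi(z)}{\max\{z,B\}}.$$

The weight $\lambda$ takes values in $[\iota,1]$, is $(1/\alpha)$-Lipschitz, and satisfies $z\lambda(z)=\iota z+\chi(z)$. Let

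$$F(\theta)=\mathbb E_{d^\pi}\big[\lambda(\theta\cdot\phi)\,(\theta\cdot\phi-y)\,\phi\big],\qquad\mathrm{gap}(\theta)=\max_{\|\theta'\|\le W}F(\theta)\cdot(\theta-\theta').$$

**Lemma E.1.** *With $\mathrm{poly}(W,H,1/\alpha,1/\tau)$ episodes of $\pi$, one can compute $\hat\theta$ with $\|\hat\theta\|\le W$ and $\mathbb E\,\mathrm{gap}(\hat\theta)\le\tau$.*

*Proof.* We use stochastic Frank–Wolfe (Reddi et al., 2016). Put $Y=W+H^2$. The map $F$ is the gradient of $\Phi(\theta)=\mathbb E_{d^\pi}\int_0^{\theta\cdot\phi}\lambda(z)(z-y)\,dz$. On the ball of radius $W$, we have $|\Phi|\le WY$, and $F$ is $(2Y/\alpha)$-Lipschitz. Replacing $y$ by the label $B+r+\gamma g(s',\pi)$ gives an unbiased one-episode estimate of $F$ with norm at most $Y$.

Take $n$ steps from $\theta=0$. In each step, average $n$ fresh estimates into $\widehat F$, and move a fraction $h=n^{-1/2}$ of the way toward a minimizer of $\widehat F\cdot\theta'$ over the ball. Such a step decreases $\Phi$ by at least

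$$h\,\mathrm{gap}(\theta)-2hW\|\widehat F-F\|-4h^2W^2Y/\alpha .$$

Sum over the steps and use $\mathbb E\|\widehat F-F\|\le Y/\sqrt n$. A uniformly chosen iterate then has expected gap at most $4WY(1+W/\alpha)/\sqrt n$. Choose $n$ to make this at most $\tau$. ∎

**Lemma E.2.** *Draw $u$ by (3), let $g:\mathcal X\to[0,H]$ possibly depend on $u$, and compute $\hat q=\hat\theta\cdot\phi$ by Lemma E.1 with fresh data. Set $g^+=\min\{H,(\hat q-B)_++Hu\}$. Then*

$$\mathbb E\,\mathbb E_{d^\pi}[g^+-\mathcal T^\pi g]\le4\alpha,\qquad\mathbb E\,\mathbb E_{d^\star}[\mathcal T^\pi g-g^+]\le\zeta+6\alpha .$$

*Proof.* *Calibration.* Taking $\theta'=0$ in the definition of the gap gives

$$\mathbb E_{d^\pi}[\chi(\hat q)(\hat q-y)]\le\mathrm{gap}(\hat\theta)+\iota\,\mathbb E_{d^\pi}[\hat q(y-\hat q)]\le\mathrm{gap}(\hat\theta)+\alpha,$$

since $\hat q(y-\hat q)\le y^2/4\le H^4$. Because $y\ge B$, checking the cases $\hat q\le B$, $B<\hat q<B+\alpha$ and $\hat q\ge B+\alpha$ shows that

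$$\max\{\hat q,B\}-y\le\chi(\hat q)(\hat q-y)+\alpha .$$

Also $g^+-\mathcal T^\pi g\le\max\{\hat q,B\}-y+Hu$. The first claim now follows from $\tau\le\alpha$ and Lemma B.1(a).

*Transfer.* Let $\bar\lambda=\mathbb E_{d^\pi}\lambda(\hat q)\le1$, and let $\rho$ have density $\lambda(\hat q)/\bar\lambda$ with respect to $d^\pi$. Take $\theta_\star$ and $\theta_\circ$ from Assumption 1′ for this $\rho$ and $y$, and put $q_\circ=\theta_\circ\cdot\phi$.

We have $F(\hat\theta)=\frac{\bar\lambda}2\nabla L(\hat\theta;\rho,y)$. First-order optimality of $\theta_\star$ therefore gives

$$\bar\lambda\,\|\hat q-\theta_\star\cdot\phi\|_\rho^2\le F(\hat\theta)\cdot(\hat\theta-\theta_\star)\le\mathrm{gap}(\hat\theta).$$

Since $\lambda\ge\iota$, it follows that $\|\hat q-q_\circ\|_\pi^2\le2(\mathrm{gap}(\hat\theta)+\tau)/\iota$. By (7), $|\hat q-q_\circ|\le\sigma\sqrt k$ at every pair, where

$$\sigma^2=2(\mathrm{gap}(\hat\theta)+\tau)/\iota+9W^2/N,\qquad m\,\mathbb E\sigma^2\le5\alpha .$$

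Consider a pair at which $u\ge\bar u$. If $g^+=H$ there, then $\mathcal T^\pi g-g^+\le0$. Otherwise $u<1$, so $k\le2mu$ and $\sigma\sqrt k\le Hu+m\sigma^2$. In that case

$$\mathcal T^\pi g-g^+\le y-\hat q-Hu\le(y-q_\circ)_++m\sigma^2 .$$

At a pair with $u<\bar u$, we use $\mathcal T^\pi g-g^+\le H$. By Lemma B.1(b), such pairs contribute at most $H2^{-\ell}\le\alpha$ in expectation. Integrating under $d^\star$ proves the second claim. ∎

### E.2 Proof of Theorem 4

The variant replaces steps 1–4 of Algorithm 1 by the following. With $\pi=\pi^t$, draw $u$ and set $g_0=0$. Compute $g_i=g_{i-1}^+$ for $i=1,\dots,K$, as in Lemma E.2, and set $\hat g^t=\frac1K\sum_{i=1}^Kg_i$.

Because $\mathcal T^\pi$ is affine,

$$\mathcal T^\pi\hat g^t-\frac1K\sum_{i=1}^K\mathcal T^\pi g_{i-1}=\frac{\mathcal T^\pi g_K-\mathcal T^\pi g_0}K\in[0,\alpha].$$

Apply (2) to $\hat g^t$ and take $\mathbb E_t$. By Lemma E.2, the second term is at most $\zeta+7\alpha$ and the third is at most $4\alpha$. The first is at most $Z_t+6\eta H^2=Z_t+\alpha$. By Lemma A.1, with probability at least $1-\delta/2$,

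$$V^{\pi^\star}-V^{\widehat\pi}\le H(\zeta+13\alpha)=H\zeta+\epsilon .$$

The number of episodes is deterministic and of the stated polynomial size. It converts to a bound on transitions as in Appendix C.1. ∎

### E.3 Proof of Corollary 6

Here $D_N=d+1$, so $m$ and $\tau$ do not depend on $W$. Put $W_0=\omega+3\xi H^2$ and choose $W=H^2W_0/\sqrt\tau\ge W_0$. We verify Assumption 1′ with $\zeta=0$.

Let $\mathcal H_1$ be the span of $\phi(\mathcal G)$. For $b$ with values in $[0,2H]$, both the state values under $r+b$ and the target $y=Q^\pi_b-b$ lie in $[0,3H^2]$. Hence $y=\vartheta\cdot\phi$ on $\mathcal G$ for some $\vartheta\in\mathcal H_1$ with $\|\vartheta\|\le W_0$.

Let $\theta_\star$ be a best fit under $\rho$, and put $q=\theta_\star\cdot\phi$. There is a Lagrange multiplier $\mu\ge0$, which is zero unless $\|\theta_\star\|=W$, such that

$$\mathbb E_\rho[(q-y)\phi]=-\mu\theta_\star .\tag{10}$$

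The inner product of (10) with $\theta_\star$ gives $\mu W^2=\mathbb E_\rho[q(y-q)]\le9H^4/4$.

Let $\theta_1$ be the projection of $\theta_\star$ onto $\mathcal H_1$, and put $\Delta=\theta_1-\vartheta$. The function $\Delta\cdot\phi$ equals $q-y$ on $\mathcal G$ and vanishes elsewhere. The inner product of (10) with $\Delta$ therefore gives

$$\|\Delta\cdot\phi\|_\rho^2=\mu\,\theta_1\cdot(\vartheta-\theta_1)\le\frac{\mu W_0^2}4\le\frac{9H^4W_0^2}{16W^2}\le\tau .$$

The vector $\theta_\circ=\theta_\star-\Delta$ has norm at most $W+W_0\le2W$, and $\theta_\circ\cdot\phi=y$ on $\mathcal G$. Since $d^\star(\mathcal G)=1$, Assumption 1′ holds with $\zeta=0$. ∎

## F The Lower Bound (Proposition 5)

The states are $s_0,1,\dots,S$, and every action leads to a uniformly random state in $\{1,\dots,S\}$. Each state $s\ne s_0$ has a hidden action $a^\star(s)$, chosen uniformly and independently, which pays $\zeta/\gamma$. All other rewards are zero. The optimal policy has $\mathbb E_{d^\star}r=\zeta$ and value $H\zeta$.

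Every target in (4) or Assumption 1 equals $r$ plus a constant, and its fit under a distribution $\rho$ is its mean. The residual is $r-\mathbb E_\rho r\le r$, so its positive part has mean at most $\zeta$ under $d^\star$.

The learner observes rewards in at most $n$ states. Conditionally on its observations, $a^\star(s)$ is uniform in every other state. Its expected value is therefore at most $(n/S+1/A)H\zeta$ on average over $a^\star$, and hence for some fixed $a^\star$. ∎

## G Auxiliary Lemma

The proof below is a leave-one-out stability argument in the style of Koren and Levy (2015).

**Lemma G.1 (Constrained least squares).** *Let $(x_i,z_i)_{i\le n}$ be i.i.d., with $x_i\sim d^\pi$ and $|z_i|\le R$. Let $\hat w$ minimize $\sum_i(w\cdot\psi(x_i)-z_i)^2+\|w\|^2$ over $\mathcal W$, and let $w_\star$ minimize the risk $\mathcal L(w)=\mathbb E(w\cdot\psi(x)-z)^2$ over $\mathcal W$. Then*

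$$\mathbb E\|(\hat w-w_\star)\cdot\psi\|_\pi^2\le37R^2D_n/n .$$

*Proof.* On $\mathcal W$, every residual has absolute value at most $4R$, and $\|w\|^2\le5R^2$. Draw $n+1$ samples. Write $\psi_i=\psi(x_i)$, $f_i(w)=(w\cdot\psi_i-z_i)^2$ and $C=I+\sum_{i\le n+1}\psi_i\psi_i^\top$. Let $\bar w$ be the regularized minimizer on all the samples, and let $w_i$ be the one without sample $i$.

Adding the first-order optimality conditions of $\bar w$ and $w_i$ gives

$$(w_i-\bar w)^\top C(w_i-\bar w)\le(w_i\cdot\psi_i-z_i)\,\psi_i\cdot(w_i-\bar w).$$

With $h_i=\psi_i^\top C^{-1}\psi_i$, Cauchy–Schwarz then gives $|\psi_i\cdot(w_i-\bar w)|\le4Rh_i$. Hence $f_i(w_i)\le f_i(\bar w)+32R^2h_i$.

As in Lemma B.1, concavity gives $\mathbb E\sum_ih_i\le(n+1)D_n/n$. Optimality of $\bar w$ gives $\mathbb E\sum_if_i(\bar w)\le(n+1)\mathcal L(w_\star)+5R^2$. By exchangeability,

$$\mathbb E\mathcal L(\hat w)=\frac1{n+1}\,\mathbb E\sum_if_i(w_i)\le\mathcal L(w_\star)+\frac{37R^2D_n}n .$$

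Finally, since $\mathcal W$ is convex, $\mathcal L(\hat w)-\mathcal L(w_\star)\ge\|(\hat w-w_\star)\cdot\psi\|_\pi^2$. ∎
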